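# The Exact Price of Confidence in Pairwise Learning with Unbounded Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Ledent and Kloft showed that regularized risk minimization (RRM) for pairwise learning has excess risk $O(n^{-1/2}\log n\log(1/\delta))$ with probability $1-\delta$, for nonnegative Lipschitz losses that need not be bounded. The factor $\log n$ is now known to be removable, while $\log(1/\delta)$ is optimal for general uniformly stable algorithms. We determine how far the bound can be improved when the losses are convex and bounded at the origin, and $\delta\ge e^{-\sqrt n}$. The answer is $n^{-1/2}\log^{2/3}(1/\delta)$. A one-dimensional ranking problem forces this rate on every learner that has the usual guarantee of RRM at constant confidence. RRM attains it in any dimension, as does averaged stochastic gradient descent for smooth losses. More generally, we determine the worst-case regularized excess risk of RRM up to absolute constants, at every nontrivial level of regularization. When the optimal regularized risk is small, it has order $\gamma(1+\sqrt{\log(1/\delta)/\log n})$, where $\gamma$ is the stability parameter.

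## 1 Introduction

Ranking and metric learning evaluate a model on pairs of examples. Their usual surrogate losses, such as the hinge and logistic losses, are convex, Lipschitz and nonnegative. They are bounded at the zero model, but grow with the norm of the model.

Lei, Ledent and Kloft [1] developed a stability analysis that permits such unbounded losses. For RRM with regularization parameter $\sigma\asymp n^{-1/2}$, they obtained the excess risk bound $O(n^{-1/2}p\log n)$, where $p=\log(1/\delta)$. Substituting a recent moment inequality [5] into their proof removes the $\log n$. Uniform stability can give nothing more, since a $\gamma$-uniformly stable algorithm can have a generalization gap of order $\gamma p$ [6, 7]. On the other side, the lower bound in [1] is $n^{-1/2}$ and does not involve $\delta$.

We close this gap for convex losses. Suppose that the loss is nonnegative, $L$-Lipschitz and at most $b$ at the origin, and put $\gamma=L^2/(n\sigma)$. For $\gamma\le b$ and $3\le p\le\sqrt n$, we show that the worst-case $(1-\delta)$-quantile of the regularized excess risk of RRM has order

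$$\gamma+\gamma\sqrt{\frac{p}{\log n}}+\min\Big\{\gamma p,\ \Big(\frac{\gamma b^2p^2}{n}\Big)^{1/3}\Big\}.\tag{1.1}$$

For $\sigma\asymp n^{-1/2}$ this is $n^{-1/2}p^{2/3}$.

The exponent $2/3$ reflects the assumptions of [1]. A nonnegative loss that starts below $b$ can rise steeply over a long distance, but cannot fall steeply over that distance. Where the risk is nearly flat, steep examples must therefore be rare. The resulting lower bound applies to every learner with the usual constant-confidence guarantee. We show that averaged stochastic gradient descent (SGD) matches it as well.

The middle term of (1.1) comes from a high-dimensional example. To match it, we prove that every sufficiently large family of leave-$m$-out solutions of RRM contains a large cluster whose diameter is proportional to $\sqrt m$. Uniform stability only gives a diameter proportional to $m$.

**Structure.** Sections 2 and 3 discuss earlier work and the setting. Section 4 states the results, Section 5 applies them, and Section 6 concludes. The proofs are in the appendices.

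## 2 Related Work

*Upper bounds.* The uniform stability bounds of [2] were sharpened in [3, 4]. Nguyen-Cung and Nguyen [5] reached $O(\gamma p+M\sqrt{p/n})$ for losses in $[0,M]$. For strongly convex pointwise objectives, the excess risk bound $O(\gamma p)$ was known for linear models [9]. It was proved for general losses with an additional $\log n$ in [8], and without it in [6]. Our bound is never larger in order, and it includes pointwise learning as a special case. The stability of SGD was studied in [11], and for pairwise losses in [1, 10].

*Lower bounds.* Minimax bounds in expectation for pairwise learning appear in [1, 10]. The tail lower bounds of [6, 7] concern general uniformly stable algorithms. Our two-point argument is in the spirit of work on the price of adaptivity [17] and on estimators that serve several confidence levels [18]. Our high-dimensional example borrows a maximum over many directions from Feldman [16], and exponentially many rarely triggered coordinates from Dewasurendra [7].

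*Techniques.* Carmon, Livni and Yehudayoff [12] split a convex loss into a linear part and a nonnegative remainder to obtain dimension-dependent bounds. We use the same split. Validation on a deleted block also underlies the analysis of stable compression schemes [13]. Our clustering lemma uses an extremal argument reminiscent of Motzkin and Straus [15], and is related to Eldan's control of covariance at a small entropy cost [14].

## 3 Background

### 3.1 Pairwise learning

Let $S=(z_1,\dots,z_n)$ be drawn independently from $\rho$, and let $\mathcal W$ be a separable Hilbert space. For a function $f$ of two examples and $I\subseteq[n]$, write

$$Pf=\mathbb E_{z,\tilde z}f(z,\tilde z),\qquad P_If=\frac1{|I|(|I|-1)}\sum_{i\ne j\in I}f(z_i,z_j),\qquad P_S=P_{[n]}.$$

We abbreviate $\ell(w;\cdot,\cdot)$ as $\ell(w)$. The population and empirical risks are $R(w)=P\ell(w)$ and $R_S(w)=P_S\ell(w)$. A minimizer of $R$ is denoted by $w_R^*$.

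**Assumption 1.** Every map $w\mapsto\ell(w;z,\tilde z)$ is nonnegative, convex and $L$-Lipschitz.

**Assumption 2.** We have $\ell(0;z,\tilde z)\le b$ for all $z,\tilde z$.

Let $r:\mathcal W\to[0,\infty]$ be proper, lower semicontinuous and $\sigma$-strongly convex. Infinite values encode constraints. Put $F=R+r$, $F_S=R_S+r$ and $w^*=\arg\min F$. RRM returns $\arg\min F_S$.

Throughout, $p=\log(1/\delta)$ satisfies $3\le p\le\sqrt n$, and

$$\gamma=\frac{L^2}{n\sigma},\qquad\tau=\min\Big\{\gamma p,\Big(\frac{\gamma b^2p^2}{n}\Big)^{1/3}\Big\},\qquad\varepsilon=\gamma+\gamma\sqrt{\frac p{\log n}}+\tau.$$

Unless stated otherwise, $\lesssim$ hides absolute constants, which we do not optimize. We make the usual measurability assumptions.

### 3.2 Algorithmic stability

We measure the effect of removing a random group of examples.

**Definition 1** (Deletion stability). An algorithm $A$ is *$\beta$-deletion stable* if there are maps $A_I$, each depending only on $(z_i)_{i\notin I}$, such that

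$$\mathbb E_I\|A_I(S)-A(S)\|^2\le\beta^2k$$

for every $S$ and every $2\le k\le n/2$. Here $I$ is a uniformly random $k$-subset of $[n]$.

## 4 Main Results

### 4.1 Generalization by deletion stability

Our first result, proved in Appendix A, controls the large values of a nonnegative function at the output model.

**Theorem 1.** *Let $A$ be $\beta$-deletion stable. Let $D(w;z,\tilde z)\ge0$ be $2L$-Lipschitz in $w$, with $D(u)=0$ for a fixed $u$. Let $2\le k_0\le n/2$ be an integer and $H=16L\beta\sqrt{k_0}$. With probability at least $1-e^{-2p}$, the output $w=A(S)$ satisfies*

$$P(D(w)-H)_+\lesssim P_SD(w)+\frac{L\beta p}{\sqrt{k_0}}+\frac{L\|w-u\|p}{n}.$$

### 4.2 Matching bounds for regularized risk minimization

The next two theorems are proved in Appendices B and C.

**Theorem 2** (Upper bound). *Let Assumption 1 hold, let $A$ be RRM, and suppose $F(w^*)\le b$. With probability at least $1-\delta$,*

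$$F(A(S))-F(w^*)\le(R-R_S)(A(S))-(R-R_S)(w^*)\lesssim\varepsilon.\tag{4.1}$$

*The condition $F(w^*)\le b$ follows from Assumption 2 when $r(0)=0$. In that case, if $\operatorname{Var}\ell(w^*;z,\tilde z)\le\sigma_0^2$, then with probability at least $1-\delta$,*

$$|R(A(S))-R_S(A(S))|\lesssim\varepsilon+\sigma_0\sqrt{p/n}+bp/n.\tag{4.2}$$

**Theorem 3** (Lower bound). *Let $\gamma\le b$, and let $A$ be RRM with $r(w)=\sigma\|w\|^2/2$. There is a finite-dimensional problem, depending on $n,\sigma,L,b,\delta$, that satisfies Assumptions 1 and 2 and $\sup\ell(w^*)\lesssim b$, and has the following property. With probability greater than $\delta$, each of*

$$F(A(S))-F(w^*),\qquad R(A(S))-\inf R,\qquad R(A(S))-R_S(A(S))$$

*is at least $c\varepsilon$, where $c>0$ is absolute.*

**Remark 1.** The two theorems establish (1.1). The examples satisfy the hypotheses of the generalization bound (4.4) of [1], so its term $\gamma p\log n$ cannot be replaced by anything of smaller order than $\varepsilon$, beyond what its sampling term covers. Our upper bound needs each pair loss to be convex. This holds in all applications in [1], although Theorem 3 there asks only that $F_S$ be strongly convex.

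**Remark 2.** Fix $L,b$, and take $r(w)=\sigma\|w\|^2/2$ with $\sigma\asymp n^{-1/2}$. Since $F(w^*)\le F(w_R^*)$, (4.1) gives

$$R(A(S))-R(w_R^*)=O\Big(\frac{\|w_R^*\|^2+\log^{2/3}(1/\delta)}{\sqrt n}\Big).\tag{4.3}$$

The algorithm does not depend on $\delta$. The additional assumptions of [1] on $\ell(w^*)$ and $\ell(w_R^*)$ are not needed.

**Remark 3** (Low noise). If $F(w^*)\le\gamma\sqrt n/p$, then (4.1) is $O(\gamma(1+\sqrt{p/\log n}))$. For polynomially small $\delta$ this is $O(\gamma)$, whereas the bound $\gamma p$ gives $O(\gamma\log n)$.

### 4.3 A lower bound for general learners

The exponent in (4.3) is not particular to RRM. Consider ranking on $[-1,1]\times\{\pm1\}$ with

$$\ell(w;z,\tilde z)=\psi\big(\operatorname{sgn}(y-\tilde y)\,w(x-\tilde x)\big),\qquad w\in\mathbb R.\tag{4.4}$$

Here $\psi$ is convex, equals $1-t$ for $t\le1/2$, and vanishes for $t\ge3/2$. One example is the hinge loss. Another is the smoothed hinge loss, which equals $(3/2-t)^2/2$ on $[1/2,3/2]$. The following result is proved in Appendix C.

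**Theorem 4.** *Let $K\ge1$, and let $A$ be a possibly randomized learner for (4.4). Suppose that for every distribution and every minimizer $w_R^*$, with probability at least $1/2$,*

$$R(A(S))-R(w_R^*)\le K(1+|w_R^*|^2)/\sqrt n.\tag{4.5}$$

*If $2^{19}K^2\le p\le\sqrt n$, then there is a three-point distribution with $|w_R^*|\le3/2$ for which, with probability greater than $\delta$,*

$$R(A(S))-R(w_R^*)\gtrsim K^{-1/3}n^{-1/2}\log^{2/3}(1/\delta).$$

### 4.4 Bounds for stochastic gradient descent

Let $w_1=0$ and $w_{t+1}=w_t-\eta\nabla\ell(w_t;z_{i_t},z_{j_t})$, where the pairs of distinct indices $(i_t,j_t)$ are independent and uniform. Take $\eta=c/\sqrt n$ and $\bar w=n^{-1}\sum_{t\le n}w_t$. The next theorem is proved in Appendix D.

**Theorem 5.** *Let Assumptions 1 and 2 hold, let the losses be $\alpha$-smooth, and suppose that $w_R^*$ exists. With probability at least $1-\delta$,*

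$$R(\bar w)-R(w_R^*)\le Cn^{-1/2}\log^{2/3}(1/\delta),$$

*where $C$ depends only on $L,b,\alpha,c$ and $\|w_R^*\|$.*

**Remark 4.** For $\eta\le2/\alpha$, the standard regret bound together with [1, Lemma C.3 and Theorem 5] gives $\mathbb ER(\bar w)-R(w_R^*)=O((1+\|w_R^*\|^2)/\sqrt n)$. By Markov's inequality, SGD satisfies (4.5) for the smoothed hinge loss. Hence Theorem 5 is tight. For comparison, the SGD bound of [1] has order $n^{-1/2}\log n\log^{3/2}(1/\delta)$. That bound concerns the last iterate, which we do not treat, and its excess risk version assumes bounded iterates.

## 5 Applications

Assume $\|x\|\le1$, $\sigma\asymp n^{-1/2}$, and that $w_R^*$ exists.

### 5.1 Ranking

For linear scores with the hinge or logistic loss, Assumptions 1 and 2 hold with $L=2$ and $b=1$. Theorems 2 and 4 give the following.

**Corollary 6.** *RRM for linear ranking satisfies (4.3) in every dimension. For the hinge loss (rankSVM), the exponent $2/3$ cannot be reduced, even in dimension one with $|w_R^*|\le3/2$.*

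### 5.2 Metric learning

For labels $\pm1$, consider the loss $\psi\big(y\tilde y(1-\langle w,(x-\tilde x)(x-\tilde x)^\top\rangle)\big)$ with the Frobenius norm. For the hinge or logistic function $\psi$, we may take $L=4$ and $b=2$.

**Corollary 7.** *RRM for metric learning satisfies (4.3) in every dimension. With the logistic loss, averaged SGD satisfies the bound of Theorem 5.*

## 6 Conclusion

For nonnegative convex Lipschitz losses that are bounded at the origin, and $\delta\ge e^{-\sqrt n}$, the factor $\log n\log(1/\delta)$ in the RRM excess risk bound of [1] improves to $\log^{2/3}(1/\delta)$ and no further. Our upper bounds leave open smaller values of $\delta$, the last iterate of SGD, and nonconvex pair losses with strongly convex empirical objectives.

# Supplementary Material

## A Proof of Theorem 1

We first record two standard inequalities. For $|I|=k\ge2$, $P_I$ is an average of empirical measures of $\lfloor k/2\rfloor\ge k/3$ independent pairs [19]. By Jensen's inequality, moment and exponential moment bounds for independent pairs therefore apply to $P_I$.

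If $0\le f\le U$, then $Pe^{-f/U}\le e^{-Pf/(2U)}$. Hence

$$\Pr\{Pf>2P_If+6Ut/k\}\le e^{-t}.\tag{A.1}$$

Next, consider a separable class of functions with $|f|\le U$ and $\operatorname{Var}f\le s^2$. Let $\mathcal E$ be its expected uniform deviation on $\lfloor k/2\rfloor$ independent pairs. The moment form of Talagrand's inequality [20, Proposition 3.1] gives, for $t\ge1$ and with probability at least $1-e^{-t}$,

$$\sup_f|(P-P_I)f|\lesssim\mathcal E+s\sqrt{t/k}+Ut/k.\tag{A.2}$$

*Proof of Theorem 1.* Put $k_j=4^jk_0$ and $s_j=4L\beta\sqrt{k_j}$. Let $j_*$ be the last index with $k_j\le n/2$, so that $k_{j_*}>n/8$. Define

$$T_j(x)=\min\{x_+,4s_j\},\quad t_j=2p+j+3\quad(j<j_*),\qquad T_{j_*}(x)=x_+,\quad t_{j_*}=2p+2.$$

Fix $j$, draw a uniform $k_j$-subset $I$, and put $v=A_I(S)$. For every $S$, two applications of Markov's inequality show that, with probability at least $1/2$ over $I$,

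$$\|v-w\|\le2\beta\sqrt{k_j},\qquad P_IT_j(D(w)-2s_j)\le4P_ST_j(D(w)-2s_j).\tag{A.3}$$

For each $I$, the function $f=T_j(D(v)-3s_j)$ is independent of $(z_i)_{i\in I}$. By (A.1),

$$Pf\le2P_If+6\|f\|_\infty t_j/k_j\tag{A.4}$$

fails with probability at most $e^{-t_j}$. Outside a set of samples of probability $2e^{-t_j}$, it thus fails for fewer than half of the sets $I$. Some $I$ then satisfies both (A.3) and (A.4).

For this $I$ we have $|D(v)-D(w)|\le s_j$, and so

$$PT_j(D(w)-4s_j)\le8P_ST_j(D(w)-2s_j)+6\|f\|_\infty t_j/k_j.$$

Here $\|f\|_\infty\le4s_j$ for $j<j_*$, and $\|f\|_\infty\le2L\|w-u\|$ for $j=j_*$. For $x\ge0$,

$$\sum_jT_j(x-4s_j)=(x-H)_+,\qquad\sum_jT_j(x-2s_j)\le2x.$$

Moreover, $\sum_{j<j_*}s_jt_j/k_j\lesssim L\beta p/\sqrt{k_0}$ and $\sum_j2e^{-t_j}\le e^{-2p}$. Summing over $j$ proves the theorem. ∎

## B Proof of Theorem 2

In this appendix $A$ is RRM. If a $\sigma$-strongly convex function has minimizer $v$ and a subgradient $\zeta$ at $w$, then

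$$\|w-v\|\le\|\zeta\|/\sigma.\tag{B.1}$$

By the sum rule, there are $g_{ij}\in\partial\ell(A(S);z_i,z_j)$ whose average $\bar g$ satisfies $-\bar g\in\partial r(A(S))$. We fix such a choice as a function of $S$ and call it the *certificate* of $S$.

Similarly, by the interchange of subdifferential and expectation [22, Theorem 2.7.2], there is $g(z,\tilde z)\in\partial\ell(w^*;z,\tilde z)$ with $-Pg\in\partial r(w^*)$. Define

$$D(v)=\ell(v)-\ell(w^*)-\langle g,v-w^*\rangle.$$

This remainder is nonnegative, is $2L$-Lipschitz in $v$, and vanishes at $w^*$.

**Lemma B.1.** *Fix $S$, and let $I$ be a uniform $k$-subset with $k\le n/2$. Let $A_I(S)$ be RRM on the examples outside $I$, and let $\bar g+\zeta$ be the average of $g_{ij}$ over pairs outside $I$. Then $\|A_I(S)-A(S)\|\le\|\zeta\|/\sigma$, and*

$$\|\zeta\|\le\frac{8Lk}n,\qquad\mathbb E\|\zeta\|^2\le\frac{64L^2k}{n^2},\qquad\Pr\Big\{\|\zeta\|>\frac{8L\sqrt{2kt}}n\Big\}\le2e^{-t}.$$

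*In particular, RRM is deletion stable with $\beta=8\gamma/L$.*

*Proof.* The first claim is (B.1). Delete uniformly random indices one at a time. By symmetry, the average over the remaining pairs is a martingale. When $N\ge n/2$ indices remain, a deletion removes a fraction $2/N$ of the pairs. It therefore changes the average by at most $4L/N\le8L/n$. The three bounds follow from the triangle inequality, orthogonality of the increments, and Azuma's inequality in Hilbert space [21]. ∎

The next lemma handles deletions from an arbitrary family, possibly of very small probability.

**Lemma B.2** (Clustering). *Fix a list of $n+m$ examples and $N$ of its positions, where $2m\le N$ and $m^3\le n^2$. Let $U$ be uniform on the $m$-subsets $J$ of these positions, and let $w_J$ be the output of RRM after deleting $J$. Every family $\mathcal B$ with $U(\mathcal B)=\pi>0$ contains a family $\mathcal B'$ such that*

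$$U(\mathcal B')\ge\tfrac14\pi^4e^{-2m^2/N},\qquad L\|w_J-w_{J'}\|\le C_0\gamma\sqrt m\quad(J,J'\in\mathcal B'),$$

*where $C_0\ge1$ is absolute.*

*Proof.* For a distribution $Q$ on $\mathcal B$, put $\nu_i=Q(i\in J)/m$. Choose $Q$ to minimize

$$\mathrm{KL}(Q\|U)-\frac m2\sum_i\nu_i\log(N\nu_i).\tag{B.2}$$

The minimum is at most $\log(1/\pi)$, as the uniform distribution on $\mathcal B$ shows. Subadditivity of entropy, applied to a random ordering of $J$, gives

$$m\sum_i\nu_i\log(N\nu_i)\le\mathrm{KL}(Q\|U)+\log\frac{N^m}{N(N-1)\cdots(N-m+1)}\le\mathrm{KL}(Q\|U)+\frac{m^2}N.$$

Consequently,

$$\mathrm{KL}(Q\|U)\le2\log(1/\pi)+m^2/N.\tag{B.3}$$

For real numbers $\phi_i$, let $\Phi$ be $\sum_{i\in J}\phi_i$ minus its mean under $Q$. Perturb $Q$ to $(1+t\Phi)Q$. The derivative of $\nu_i$ is $\dot\nu_i=\mathbb E_Q[\Phi\mathbf 1_{i\in J}]/m$. The second derivative of (B.2) at $t=0$ is nonnegative, so

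$$\mathbb E_Q\Phi^2\ge\frac m2\sum_{\nu_i>0}\frac{\dot\nu_i^2}{\nu_i}.$$

Since $\sum_i\dot\nu_i\phi_i=\mathbb E_Q\Phi^2/m$, the Cauchy–Schwarz inequality yields

$$\operatorname{Var}_Q\Big(\sum_{i\in J}\phi_i\Big)\le2m\sum_i\nu_i\|\phi_i\|^2.\tag{B.4}$$

Summing over an orthonormal basis extends this to $\phi_i\in\mathcal W$. It holds for all choices of $\phi$, including those that depend on $Q$.

Let $v$ minimize the $Q$-average of the RRM objectives. Choose subgradients $h_{ij}$ of the pair losses at $v$ with $-\mathbb E_QG_J\in\partial r(v)$, where $G_J$ is their average over pairs outside $J$. By (B.1), $\sigma\|w_J-v\|\le\|G_J-\mathbb E_QG_J\|$. Also,

$$n(n-1)G_J=\sum_{i\ne j}h_{ij}-\sum_{i\in J}\phi_i+\sum_{i\ne j\in J}h_{ij},\qquad\phi_i=\sum_{j\ne i}(h_{ij}+h_{ji}).$$

We have $\|\phi_i\|\le4nL$, and the last sum has norm at most $m^2L\le nL\sqrt m$. Thus (B.4) gives $L^2\mathbb E_Q\|w_J-v\|^2\lesssim\gamma^2m$.

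By Markov's inequality, some $\mathcal B'\subseteq\mathcal B$ with $Q(\mathcal B')\ge1/2$ has the required diameter. Data processing gives $\mathrm{KL}(Q\|U)\ge\frac12\log(1/U(\mathcal B'))-\log2$. Together with (B.3), this bounds $U(\mathcal B')$ as claimed. ∎

We can now compare the population and empirical remainders.

**Lemma B.3.** *With probability at least $1-2e^{-2p}$, the output $w=A(S)$ satisfies*

$$PD(w)\lesssim P_SD(w)+\gamma+\gamma\sqrt{p/\log n}+L\|w-w^*\|/\sqrt n.$$

*Proof.* By (B.1), $\|w-w^*\|\le2L/\sigma$, so $D(w)\le4n\gamma$. We may therefore assume that $n$ exceeds an absolute constant. Replacing $p$ by $\max\{p,\log n\}$, we may also assume $p\ge\log n$. Put $s_0=\gamma\sqrt{p/\log n}\ge\gamma$.

Apply Theorem 1 with $k_0=\lceil p\log n\rceil$. It bounds $P(D(w)-H)_+$ as required, with $H\asymp\gamma\sqrt{p\log n}$. It remains to bound $P\min\{D(w),H\}$.

Let $k=\lceil n^{3/5}\rceil$. Draw a uniform $k$-subset $I$, and form $S'=(z'_1,\dots,z'_n)$ by resampling the examples in $I$. Then $S'$, $I$ and the list $(z_i)_{i\in I}$ are independent. Let $w'=A(S')$, let $(g'_{ij})$ be the certificate of $S'$, and define

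$$D'_{ij}(v)=\ell(v;z'_i,z'_j)-\ell(w';z'_i,z'_j)-\langle g'_{ij},v-w'\rangle.$$

These functions are nonnegative, $2L$-Lipschitz and determined by $S'$. The difference $D(v;z'_i,z'_j)-D'_{ij}(v)$ is affine in $v$, with slope of norm at most $2L$. Let $a_{ij}(v)$ be this difference clipped to $[0,H]$.

For a uniformly random pair of distinct indices $i,j\in I$, the examples $z'_i,z'_j$ are independent of $S$. Hence

$$P\min\{D(w),H\}\le\mathbb E[a_{ij}(w)\mid S]+\mathbb E[\min\{D'_{ij}(w),H\}\mid S].\tag{B.5}$$

*Step 1: the affine part.* Condition on $I,i,j$ and $(z'_l)_{l\ne i,j}$. Then $a_{ij}(v)$ is a fixed function $a(v;z'_i,z'_j)$ with $a(v)\le D(v)$. The point $v_0=A_I(S)$ is also fixed, while $(z_l)_{l\in I}$ is still an independent sample.

By symmetrization and contraction, the class $\{a(v):\|v-v_0\|\le\varrho\}$ has $\mathcal E\lesssim(L\varrho+H)/\sqrt k$. Apply (A.2) with $t=5p$ to the radii $\varrho=\beta,2\beta,\dots,k\beta$. These radii suffice, since $\|w-v_0\|\le k\beta$ by Lemma B.1. As $H\sqrt{p/k}\lesssim s_0$, we obtain

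$$Pa(w)\le P_ID(w)+C\big(L\|w-v_0\|/\sqrt k+s_0\big)\tag{B.6}$$

except with probability $e^{-4p}$. Given $S$, the left side has mean $\mathbb E[a_{ij}(w)\mid S]$. By Lemma B.1, the right side has mean at most $P_SD(w)+C's_0$.

*Step 2: few pairs have a large remainder.* Let $\zeta,\zeta'$ be the vectors of Lemma B.1 for $(S,I)$ and $(S',I)$. For pairs outside $I$, convexity gives $D'_{ij}(w)\le\langle g_{ij}-g'_{ij},w-w'\rangle$. By strong monotonicity of $\partial r$, the average of $D'_{ij}(w)$ over these pairs is at most

$$\langle\zeta-\zeta',w-w'\rangle-\sigma\|w-w'\|^2\le\frac{\|\zeta-\zeta'\|^2}{4\sigma}.$$

By Lemma B.1, this is $O(\gamma kp/n)$ except with probability $e^{-4p}$. Write $G(v,s)=\{(i,j):D'_{ij}(v)>s\}$. At most $2kn$ pairs meet $I$, so in that case

$$|G(w,s_0)|\le2kn+Cnk\sqrt{p\log n}\le n^{15/8}.$$

Let $E$ denote the event $|G(w,s_0)|\le n^{15/8}$.

*Step 3: few of these pairs lie inside $I$.* Fix $s\in[4C_0s_0,H]$, and put

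$$m=\Big\lfloor\Big(\frac s{2C_0\gamma}\Big)^2\Big\rfloor,\qquad q=\frac{C_1p}{m\log n},$$

where $C_1$ is a large absolute constant. Then $4\le m\lesssim p\log n$ and $q\gtrsim1/\log^2n$. For large $n$ we have $m\le k$, $m^3\le n^2$ and $4m^2/n\le p$. We claim that

$$\Pr\{E\text{ holds and a fraction at least }2q\text{ of the pairs in }I\text{ lie in }G(w,2s)\}\le e^{-5p}.\tag{B.7}$$

Draw a uniform $m$-subset $J$ of $I$, and let $Z$ be the fraction of its pairs that lie in $G(w,2s)$. A variable in $[0,1]$ with mean at least $2q$ is at least $q$ with probability at least $q$. The probability in (B.7) is therefore at most $\Pr\{E,\ Z\ge q\}/q$.

Condition on $S'$, on $I\setminus J$, and on the list $(z_i)_{i\in I}$. Now $J$ is a uniform $m$-subset of $N=n-k+m\ge n/2$ positions. Up to order, $S$ is obtained by deleting $J$ from a fixed list of $n+m$ examples. Thus $\{E,\ Z\ge q\}$ is a family $\mathcal B$ as in Lemma B.2. Suppose that its probability $\pi$ is positive, take the subfamily $\mathcal B'$, and fix $J_0\in\mathcal B'$.

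For every $J\in\mathcal B'$, the choice of $m$ gives

$$G(w_J,2s)\subseteq G_0:=G(w_{J_0},s),\qquad|G_0|\le n^{15/8}.$$

So every $J\in\mathcal B'$ has a fraction at least $q$ of its pairs in the fixed set $G_0$.

Order a uniform $J$ at random and split it into $\lfloor m/2\rfloor$ disjoint pairs. Each pair lies in $G_0$ with probability at most $4n^{-1/8}$, given the earlier ones. Jensen's inequality over the ordering and a Chernoff bound with parameter $(\log n)/16$ give

$$U(\mathcal B')\le\exp\Big(-\lfloor m/2\rfloor\Big(\frac{q\log n}{16}-4n^{-1/16}\Big)\Big)\le e^{-C_1p/100}.$$

Lemma B.2 now gives $\pi^4\le4e^{p-C_1p/100}$. Since $1/q\le n\le e^p$, this proves (B.7) for large $C_1$.

Apply (B.7) to the fewer than $n$ levels $s=2^l\cdot4C_0s_0\le H$, and integrate the tail over the intervals $[2s,4s]$. On $E$, except with probability $e^{-4p}$,

$$\frac1{k(k-1)}\sum_{i\ne j\in I}\min\{D'_{ij}(w),H\}\lesssim s_0+\sum_s\frac{\gamma^2p}{s\log n}\lesssim s_0.\tag{B.8}$$

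*Step 4: conclusion.* The exceptional events of Steps 1–3 have total probability at most $e^{-3p}$. Outside a set of samples of probability $e^{-2p}$, their conditional probability given $S$ is at most $e^{-p}\le1/n$. The left sides of (B.6) and (B.8) never exceed $H$. So (B.5) is at most $P_SD(w)+Cs_0+2H/n$, and $H/n\lesssim\gamma$. ∎

The last lemma controls the linear part. It is the source of the exponent $2/3$.

**Lemma B.4.** *Let $\|g\|\le L$, $\xi=(P-P_S)g$ and $\varepsilon_1=\gamma+\tau$. With probability at least $1-e^{-2p}$,*

$$|\langle\xi,\Delta\rangle|\lesssim\varepsilon_1^{1/4}x^{3/4}$$

*for all $\Delta$ and $x\ge\varepsilon_1$ such that $\sigma\|\Delta\|^2\le x$ and $P|\langle g,\Delta\rangle|\le2b+x$.*

*Proof.* Write $V(\Delta)=P\langle g,\Delta\rangle^2$. Apply (A.2) to the functions $\langle g,\Delta\rangle$ with $\|\Delta\|\le1$ and $V(\Delta)\le n\sigma\varepsilon_1/p$. Both $\mathcal E$ and $Lp/n$ are $O(L/\sqrt n)$, so the supremum is $O(\sqrt{\sigma\varepsilon_1})$. By homogeneity, for all $\Delta$,

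$$\langle\xi,\Delta\rangle^2\lesssim\varepsilon_1\sigma\|\Delta\|^2+V(\Delta)p/n.$$

The first term is at most $\varepsilon_1x$. If $\tau=\gamma p$, so is the second, because $V(\Delta)\le L^2\|\Delta\|^2$. Otherwise, put $\Lambda=\gamma p^2/n\le\gamma$, so that $\tau^3=\Lambda b^2$. Then

$$\frac{V(\Delta)p}n\le\frac{L\|\Delta\|(2b+x)p}n\le\sqrt{\Lambda x}\,(2b+x)\le3\varepsilon_1^{1/2}x^{3/2}.$$

Since $x\ge\varepsilon_1$, the claim follows. ∎

*Proof of Theorem 2.* Work on the events of Lemmas B.3 and B.4, which fail with total probability at most $3e^{-2p}$. Put $w=A(S)$, $\Delta=w-w^*$, $X=F(w)-F(w^*)$ and $Y=\langle\xi,\Delta\rangle$. Let

$$M=\langle Pg,\Delta\rangle+r(w)-r(w^*)\ge\sigma\|\Delta\|^2/2.$$

Then

$$X=PD(w)+M,\qquad0\le F_S(w^*)-F_S(w)=Y-P_SD(w)-M.\tag{B.9}$$

Set $x=\varepsilon+2X$, so that $\sigma\|\Delta\|^2\le x$. Since $\ell$, $D$ and $r$ are nonnegative,

$$P|\langle g,\Delta\rangle|\le R(w)+R(w^*)+PD(w)\le2b+2X.\tag{B.10}$$

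The two lemmas and (B.9) give

$$x\lesssim\varepsilon+Y+\sqrt{\gamma x}\lesssim\varepsilon^{1/4}x^{3/4}.$$

Hence $X,Y\lesssim\varepsilon$. The middle expression in (4.1) equals $X+F_S(w^*)-F_S(w)$, which lies in $[X,X+Y]$. This proves (4.1).

For (4.2), strong convexity gives $\|w^*\|\le\sqrt{2b/\sigma}$. Applying (A.2) to the single function $\ell(w^*)$, with $t=2p$, yields

$$|(R-R_S)(w^*)|\lesssim\sigma_0\sqrt{p/n}+bp/n+\sqrt{b\Lambda}.$$

The last term is at most $\gamma p+bp/n$, and also at most $(\Lambda b^2)^{1/3}+\Lambda$. It is therefore at most $\varepsilon+bp/n$. Finally, $4e^{-2p}\le\delta$. ∎

## C Proofs of Theorems 3 and 4

The substitution $\ell(w)\mapsto b\,\ell(Lw/b)$ reduces Theorem 3 to the case $L=b=1$ and $\gamma=1/(n\sigma)\le1$. We use this normalization throughout. Note that $\tau\le1$.

**Lemma C.1.** *Let $B=\sqrt{\tau/\sigma}/32$. There are distributions $\rho_\pm$ on three points, on which (4.4) is $1$-Lipschitz, with the following properties.*

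1. *Their risks satisfy $R_\pm(w)\ge1\pm4\sigma Bw$, with equality on $[0,B/2]$.*
2. *Both $R_+$ and $R_++\sigma w^2/2$ are minimized in $[-3/2,0]$. If $B\ge1$, then $R_-$ is minimized in $[0,3B/2]$.*
3. *If a learner outputs $w\ge B/4$ with probability at least $1/2$ under $\rho_-$, then under $\rho_+$ its output satisfies $R_+(w)\ge1+\tau/1024$ with probability greater than $\delta$.*

*Proof.* Put

$$a=\min\{1,1/B\},\qquad\theta=\frac{8\sigma B}a,\qquad q_\pm=\frac{(1\pm\theta)a}{1+a}.$$

Since $\sigma B\le\sqrt{p/n}/32$ and $\sigma B^2=\tau/1024$, we have $\theta\le1/4$ and $q_+\le5/8$. Let $\rho_\pm$ give masses $1/2$, $q_\pm/2$ and $(1-q_\pm)/2$ to the points $(x,y)=(0,-1)$, $(-1,1)$ and $(a,1)$. Then

$$R_\pm(w)=\tfrac12+\tfrac12\big[q_\pm\psi(-w)+(1-q_\pm)\psi(aw)\big].$$

On $[0,B/2]$ this equals $1\pm\theta aw/2=1\pm4\sigma Bw$. Convexity gives property 1. Both risks decrease on $(-\infty,-3/2]$ and increase on $[3/(2a),\infty)$. Together with property 1, this gives property 2.

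Next,

$$n\chi^2(\rho_-\|\rho_+)=\frac{n(q_+-q_-)^2}{2q_+(1-q_+)}\le8n\theta^2a=512\,n\sigma^2\max\{B^2,B^3\}\le\frac p2.$$

The last step uses $\tau\le p/(n\sigma)$ for $B^2$, and $\tau^{3/2}\le p/(n\sqrt\sigma)$ for $B^3$. By Cauchy–Schwarz, an event of probability at least $1/2$ under $\rho_-^n$ has probability at least $e^{-p/2}/4>e^{-p}$ under $\rho_+^n$. The event may involve the learner's own randomness. Finally, $w\ge B/4$ implies $R_+(w)\ge1+\sigma B^2$. ∎

Property 1 also gives

$$w<B/4\quad\Longrightarrow\quad R_-(w)>R_-(B/2)+\sigma B^2.\tag{C.1}$$

*Proof of Theorem 4.* Apply Lemma C.1 with $\sigma=4K/\sqrt n$. The assumption on $p$ gives

$$\tau=(4K)^{-1/3}p^{2/3}/\sqrt n,\qquad B=\tfrac1{32}\big(p/(16K^2)\big)^{1/3}\ge1.$$

Under $\rho_-$, the right side of (4.5) is at most $K(1+9B^2/4)/\sqrt n<\sigma B^2$. By (C.1), the hypothesis of property 3 holds. The theorem follows because $\min R_+\le R_+(0)=1$. ∎

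The second construction supplies the other two terms of $\varepsilon$.

**Lemma C.2.** *Theorem 3 holds with $\varepsilon$ replaced by $\gamma(1+\sqrt{p/\log n})$.*

*Proof.* We construct a $3$-Lipschitz loss with $\ell(0)\le2\gamma$. Applying the construction with $9\sigma$ in place of $\sigma$, and then using $\ell(w/3)$, gives the required normalization.

*The distribution.* Let $m\ge1$ be the largest integer for which $V=\sum_{j<m}\binom nj\le e^p/16$. Then $V\le2^{n-4}$ and $m\le n$. By maximality, $(n+1)^m>e^p/16$, so $m\gtrsim1+p/\log n$. Put $M=\lfloor2^{n-1}/V\rfloor\ge8$.

Let $\rho$ be uniform on $\mathcal Z=[n^2]\times\{0,1\}^M$. An example consists of an identifier and bits $z(1),\dots,z(M)$. Call $S$ *special* if its identifiers are distinct, one column $l(S)$ of its bit matrix is zero, and every other column has at least $m$ ones. The identifiers are distinct with probability greater than $1/2$, so

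$$\Pr\{S\text{ is special}\}>\tfrac12M2^{-n}(1-V2^{-n})^{M-1}\ge\frac1{16V}\ge e^{-p}.$$

If $S,S'$ are special and $l(S)\ne l(S')$, then column $l(S')$ shows that $|S\setminus S'|\ge m$.

*The loss.* Take orthonormal vectors $(e_z)_{z\in\mathcal Z}$ and $(f_l)_{l\le M}$. For special $S$, put

$$h=\frac{\gamma\sqrt m}2,\qquad x_S=\gamma\sum_{z\in S}e_z,\qquad w_S=\frac{x_S}2+hf_{l(S)}.$$

Let $\mathcal K$ be the convex hull of all $w_S$. Define $\ell(w;z,\tilde z)=(\phi(w;z)+\phi(w;\tilde z))/2$, where

$$\phi(w;z)=(\gamma-\langle w,e_z\rangle)_++\max_l z(l)\langle w,f_l\rangle_++\frac{\operatorname{dist}(w,\mathcal K)}{\sqrt n}.$$

This loss is convex, nonnegative and $3$-Lipschitz. Since $\|w_S\|\le\gamma\sqrt n$, we have $\ell(0)\le2\gamma$.

*The output of RRM.* For special $S,S'$,

$$\langle x_S-w_S,w_{S'}-w_S\rangle=-\frac{\gamma^2}4|S\setminus S'|+h^2\mathbf 1_{l(S)\ne l(S')}\le0.$$

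Thus $\sigma(x_S-w_S)$ is normal to $\mathcal K$ at $w_S$. Its norm is at most $1/\sqrt n$, so it is a subgradient of $\operatorname{dist}(\cdot,\mathcal K)/\sqrt n$ there. It follows that $w_S$ minimizes

$$\gamma-\sigma\langle x_S,w\rangle+\operatorname{dist}(w,\mathcal K)/\sqrt n+\sigma\|w\|^2/2.$$

This function is at most $F_S$ everywhere and equals $F_S$ at $w_S$. Hence $A(S)=w_S$.

*The errors.* We have $R_S(w_S)=\gamma/2$ and $R(w_S)\ge\gamma/2+h/2$, so the generalization gap is at least $h/2$.

Let $u$ be the average of $M$ points $w_{S'}$, one for each value of $l(S')$. Then $u\in\mathcal K$ and $\|u\|\le\|w_S\|$. The first term of $\phi$ has the same mean at $u$ and at $w_S$. The second has mean $h/2$ at $w_S$ and is at most $h/M$ at $u$. Therefore

$$F(w_S)-F(u)\ge R(w_S)-R(u)\ge h/4.$$

*The loss at $w^*$.* We have $F(w^*)\le2\gamma$ and $\|w^*\|\le2\gamma\sqrt n$. By uniqueness, $w^*$ is invariant under permutations of identifiers and of columns. The first symmetry gives $|\langle w^*,e_z\rangle|\le\|w^*\|/n\le\gamma$. The second makes all $\langle w^*,f_l\rangle$ equal, and hence at most $2F(w^*)$. The distance term is at most $F(w^*)$. Altogether, $\ell(w^*)\le8\gamma$. ∎

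*Proof of Theorem 3.* Theorem 2 with $p=3$ gives $F(A(S))\le F(w^*)+C\gamma$ with probability at least $1/2$. If $\tau\le2048C\gamma$ or $\tau\le\gamma(1+\sqrt{p/\log n})$, then Lemma C.2 suffices.

Otherwise $\varepsilon\le2\tau$ and $C\gamma\le\sigma B^2/2$. Under $\rho_-$, with probability at least $1/2$,

$$R_-(A(S))\le R_-(B/2)+\sigma B^2/8+\sigma B^2/2.$$

By (C.1) and Lemma C.1, under $\rho_+$ we have $R(A(S))\ge1+\tau/1024$ with probability greater than $\delta$. Since $\ell(0)\equiv1$, each of $F(w^*)$, $\inf R$ and $R_S(A(S))$ is at most $1$. This gives the three lower bounds. Property 2 gives $\ell(w^*)\le5/2$. ∎

## D Proof of Theorem 5

In this appendix, constants may depend on $L,b,\alpha,c$ and $\|u\|$, where $u=w_R^*$. Since $\|\bar w\|\le\eta Ln$, we may assume that $n$ exceeds such a constant. Write $\ell_t=\ell(\cdot\,;z_{i_t},z_{j_t})$ and $\epsilon_n=p^{2/3}/\sqrt n$, and put $\sigma=1/(2\eta n)$. For this $\sigma$ we have $\varepsilon\lesssim\epsilon_n$.

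**Lemma D.1.** *With probability at least $1-e^{-2p}$ over the indices, $S\mapsto\bar w$ is deletion stable with $\beta\lesssim n^{-1/2}$.*

*Proof.* Let $N_i$ count the steps $t\le n$ that use index $i$. The vector $N$ is a sum of $n$ independent vectors of norm $\sqrt2$. Each has second moment at most $4/n$ in any unit direction, and $\|\mathbb EN\|=2\sqrt n$. Talagrand's inequality gives $\|N\|\lesssim\sqrt n+p\lesssim\sqrt n$ with the stated probability. Fix such indices, and fix $S$.

For a uniform $k$-subset $I$, let $\pi\ge1/6$ be the probability that $I$ avoids a given pair. Put $a_t=\mathbf 1\{i_t,j_t\notin I\}/\pi$. Run $v_{t+1}=v_t-\eta a_t\nabla\ell_t(v_t)$ from $v_1=0$, and let $A_I(S)$ be the average of $v_1,\dots,v_n$.

Write $d_t=v_t-w_t$. Since $6\eta\alpha\le1$, co-coercivity of $\nabla\ell_t$ gives

$$\|d_{t+1}\|^2\le\|d_t\|^2-2\eta(a_t-1)\langle d_t,\nabla\ell_t(w_t)\rangle+2\eta^2L^2(a_t-1)^2.\tag{D.1}$$

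Here $\mathbb E(a_t-1)^2\lesssim k/n$ and $\mathbb E(a_t-1)d_t=\mathbb E[v_t\mid i_t,j_t\notin I]-\mathbb Ev_t$.

To bound this difference, form $I'$ by replacing any of $i_t,j_t$ that lie in $I$ with distinct random indices outside $I\cup\{i_t,j_t\}$. Then $I'$ has the conditional law of $I$. Each of $i_t,j_t$ lies in $I\triangle I'$ with probability $k/n$, and every other index does so with probability $2k/(n(n-2))$.

The runs for $I$ and $I'$ apply the same nonexpansive maps [11], except at steps that meet $I\triangle I'$. Each such step adds at most $6\eta L$ to their distance. As $\sum_iN_i=2n$,

$$\|\mathbb E(a_t-1)d_t\|\lesssim\eta L\frac kn(N_{i_t}+N_{j_t}+1).$$

The vector $\nabla\ell_t(w_t)$ does not depend on $I$. Taking expectations in (D.1) and summing gives $\mathbb E\|d_t\|^2\lesssim\eta^2(k/n)(\|N\|^2+n)\lesssim k/n$. Jensen's inequality transfers this bound to the averages. ∎

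**Lemma D.2.** *With probability at least $1-4e^{-2p}$, we have $\|\bar w-u\|\lesssim p^{1/3}$ and $R_S(\bar w)-R_S(u)\lesssim\epsilon_n$.*

*Proof.* Apply the proof of Theorem 2 with $r(w)=\sigma\|w-u\|^2/2$, for which $w^*=u$ and $F(u)\le b$. With probability at least $1-3e^{-2p}$,

$$R_S(w)-R_S(u)\ge-\sigma\|w-u\|^2/2-C\epsilon_n\quad\text{for all }w.\tag{D.2}$$

Fix such a sample. Let $B=Kp^{1/3}$, where the constant $K\ge\max\{1,\|u\|\}$ is chosen below. Put

$$x_t=(\ell_t(w_t)-\ell_t(u))\mathbf 1\{\|w_t-u\|\le B\},\qquad\mu_t=\mathbb E_tx_t,$$

where $\mathbb E_t$ conditions on the earlier indices. Nonnegativity of the loss gives $\mathbb E_tx_t^2\le LB(\mu_t+2b')$, with $b'=b+L\|u\|$.

Take $\lambda=p^{1/3}/\sqrt n$ and $\kappa=\lambda LB$. For large $n$, $\kappa\le LKn^{-1/6}\le1/2$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ shows that

$$\exp\Big(\lambda\sum_{s\le t}\big((1-\kappa)\mu_s-2\kappa b'-x_s\big)\Big)$$

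is a supermartingale. By Ville's inequality, with probability at least $1-e^{-2p}$,

$$(1-\kappa)\sum_{s\le t}\mu_s\le\sum_{s\le t}x_s+2\kappa b'n+2p/\lambda\quad\text{for all }t\le n.$$

Convexity gives $\|w_{s+1}-u\|^2\le\|w_s-u\|^2-2\eta(\ell_s(w_s)-\ell_s(u))+\eta^2L^2$. As long as $w_1,\dots,w_t$ lie within distance $B$ of $u$, it follows that

$$\|w_{t+1}-u\|^2+2\eta(1-\kappa)\sum_{s\le t}\mu_s\le CKp^{2/3},\tag{D.3}$$

with $C$ independent of $K$. By (D.2), this implies $\|w_{t+1}-u\|^2\le B^2/2+C'Kp^{2/3}$, which is at most $B^2$ once $K\ge2C'$. By induction, all iterates stay in the ball. Finally, (D.3) with $t=n$ and convexity of $R_S$ give the empirical risk bound. ∎

*Proof of Theorem 5.* Let $g=\nabla\ell(u)$, so that $Pg=0$. Define $D$ and $\xi$ as in Appendix B, with $u$ in place of $w^*$. With $\Delta=\bar w-u$,

$$X:=R(\bar w)-R(u)=PD(\bar w),\qquad P_SD(\bar w)=R_S(\bar w)-R_S(u)+\langle\xi,\Delta\rangle.$$

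Apply Theorem 1 conditionally on the indices, with $k_0=\lceil p\rceil$. Together with Lemmas D.1 and D.2, it gives $X\lesssim\epsilon_n+|\langle\xi,\Delta\rangle|$.

Put $x=\varepsilon_1+\epsilon_n+\sigma\|\Delta\|^2+2X$. As in (B.10), $P|\langle g,\Delta\rangle|\le2b+x$, so Lemma B.4 applies. Since $\sigma\|\Delta\|^2\lesssim\epsilon_n$, we obtain $x\lesssim\epsilon_n^{1/4}x^{3/4}$. Hence $X\lesssim\epsilon_n$. The total failure probability is at most $7e^{-2p}\le\delta$. ∎
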